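# One-Sample Identification and Stabilization of Linear Infinite Networks on Trees, and Lower Bounds on Amenable Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many state samples per subsystem are needed to identify or stabilize an infinite network of unknown continuous-time linear subsystems with $n$ states and $m$ inputs. The couplings are known, parameters and degrees are uniformly bounded, experiments are open loop, and sensor errors are small relative to the local excitation. On amenable graphs, such as lines and lattices, identification needs $n+m$ samples at every positive noise level, and compositional stabilization of fully actuated subsystems needs exactly $m$. Both bounds fail on trees with uniformly invertible parent-to-child couplings, when inputs may vary between samples. With two children per node, **one** sample suffices to stabilize fully actuated subsystems. With $2n+2$ children per node, a prescribed initial state and a short sampling period, one sample identifies all but finitely many subsystems to any prescribed accuracy, without any controllability assumption. Branching of order $n$ is necessary for this. For $m\ge2$, the bound $m$ holds for every coupling of bounded range on a connected infinite graph if and only if the graph is amenable.

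## 1. Introduction

Infinite networks model interconnections whose size is large or unknown, and their stability can be deduced from input-to-state stability (ISS) of the subsystems by small-gain theorems (Kawan et al., 2021). Zaker et al. (2026a) made this approach data-driven for linear subsystems with known couplings. They sample one trajectory of each subsystem, replace derivatives by forward differences, treat the resulting error as noise, and solve a local linear matrix inequality (LMI). To make the local data matrix full rank, they recommend at least $n+m$ samples per subsystem (their Remark 3). Polynomial subsystems and unknown couplings are treated in Zaker et al. (2026b).

The number $n+m$ is familiar from single systems. It underlies the rank condition of Willems et al. (2005), and it is the length of the shortest identification experiment for a controllable discrete-time system with measured state (van Waarde, 2022). Shortest experiments are also known for input-output data (Camlibel et al., 2024), under prior knowledge (Shakouri et al., 2025), and for robust stabilization (Peregudin and Dinh, 2026). Trading time samples for space samples is the idea of dynamical sampling (Aldroubi et al., 2013), where the unknown is a state. Lampert et al. (2026) infer couplings from one snapshot when the couplings are shared within classes of nodes. In all these works the data contain at least as many numbers as the unknowns.

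That count needs another look in the setting of Zaker et al. (2026a). Signals cross the network between sampling instants, so the forward-difference error of one subsystem carries information about the others. Moreover, an infinite graph may have a boundary comparable to its volume at every scale. We show that these two features together can remove the bound $n+m$.

**Contribution.** We determine when the sample count of Zaker et al. (2026a) can be improved, and by how much.

1. On amenable graphs, which include the line in their case study, no method based on an open-loop experiment identifies the subsystems from fewer than $n+m$ noisy samples. None compositionally stabilizes all fully actuated networks from fewer than $m$ (Theorem 1). The second bound is attained, and so is the first for square, fully actuated subsystems (Proposition 1).
2. On trees with uniformly invertible parent-to-child couplings, one sample suffices for stabilizing fully actuated subsystems if every node has two children (Theorem 2). It suffices for identifying all but finitely many subsystems if every node has $2n+2$ children (Theorem 3). In the latter case each subsystem has $n(n+m)$ independent unknowns and reports only $n$ numbers.
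3. The lower bound for stabilization characterizes amenability (Corollary 1).

The mechanism resembles the Garden of Eden theorem for cellular automata, which holds exactly on amenable groups (Ceccherini-Silberstein et al., 1999b; Bartholdi, 2016). We take the boundary-versus-volume count from that theory. The use of the Borsuk–Ulam theorem for recovery lower bounds goes back to the theory of widths (DeVore et al., 1989). The main difficulty here is that the map from parameters to data is nonlinear and is fixed by the dynamics, so that only the excitation can be designed.

**Notation.** We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $\|\cdot\|$ for the induced matrix norm, $I$ for the identity, and $e_l$ for the standard basis vectors. For positive weights $\omega=(\omega_i)$, let $|z|_\omega=\sup_i|z_i|/\omega_i$. For a vertex set $F$, $F^{(s)}$ is the set of vertices within distance $s$ of $F$, and $\partial F=F^{(1)}\setminus F$. For a function $f$, let
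$$Jf(t)=\int_0^tf,\qquad M_kf=\int_0^1\frac{(1-t)^k}{k!}f(t)\,dt .$$
Then $M_kJf=M_{k+1}f$ and $M_k1=1/(k+1)!$.

## 2. Preliminaries

### 2.1 Subsystems and Infinite Networks

Let $\mathcal V$ be countably infinite. We consider
$$\dot x_i=A_ix_i+B_iu_i+\sum_{j\in\mathscr N_i}D_{ij}x_j,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m,\quad i\in\mathcal V, \tag{1}$$
with $i\notin\mathscr N_i$, or $\dot x=Ax+Bu$ for short. The coupling $D=(D_{ij})$ is known, and the matrices $S_i=[A_i\ B_i]$ are unknown. The undirected graph $G$ joins $i$ to each $j\in\mathscr N_i$.

**Assumption 1.** The degrees of $G$ are at most $\bar q$, and $\|D_{ij}\|\le\bar d$, where $\bar q,\bar d\ge1$.

The classes of *bounded* and of *fully actuated* networks are
$$\mathcal S_L=\{S=(S_i):\|S_i\|\le L\ \ \forall i\},\qquad \mathcal A_L=\{S\in\mathcal S_L:B_iB_i^\top\succeq I\ \ \forall i\}.$$
Whenever $\mathcal A_L$ appears, $m\ge n$ and $L\ge3$.

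**Definition 1.** Uniformly bounded gains $u_i=K_ix_i$ *compositionally stabilize* (1) if every $A_i+B_iK_i$ is Hurwitz and the closed-loop network is uniformly globally exponentially stable (UGES) on $\ell^2$.

The first requirement says that each subsystem is exponentially ISS, as in Zaker et al. (2026a). In $\mathcal A_L$, an estimate of the input matrices is enough to achieve both.

**Lemma 1.** Let $S\in\mathcal A_L$ and $\|\hat B_i-B_i\|\le1/(2L)$ for all $i$. Then $K_i=-g\hat B_i^\top$, with $g=2L+2+\bar q^2\bar d^2$, compositionally stabilizes (1).

### 2.2 Experiments

**Definition 2.** An *$N$-sample experiment* consists of the following, all fixed in advance and known:

- a sampling period $\tau>0$;
- a positive *amplitude profile* $\omega$, with $\omega_i/\omega_j$ uniformly bounded over adjacent $i,j$;
- an initial state with $|x(0)|_\omega<\infty$;
- an input on $[0,N\tau]$ that is bounded and piecewise continuous in the norm $|\cdot|_\omega$.

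The experiment has *finite energy* if $\omega\in\ell^2$. *Data at noise level $\varepsilon$* are any $y^1,\dots,y^N$ with $|y^k-x(k\tau)|_\omega\le\varepsilon$.

Here $N$ is the number of forward differences, as in Zaker et al. (2026a). The choice $\omega\equiv1$ gives uniform noise. A trajectory in $\ell^2$ tends to zero along the network, so finite-energy experiments call for noise bounds relative to a decaying profile.

We say that *$N$ samples suffice* for a task on a class if there are an $N$-sample experiment, a level $\varepsilon>0$, and a map from data to answers that succeeds for every network in the class and all its data at that level.

### 2.3 Amenable Graphs and Branching Couplings

**Definition 3.** A graph is *amenable* if, for every $\beta>0$, it has arbitrarily large finite sets $F$ with $|\partial F|\le\beta|F|$.

Lines, lattices, and all connected infinite graphs of subexponential growth are amenable.

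**Definition 4.** The coupling is *$b$-branching* if $G$ is a disjoint union of rooted trees, every vertex has at least $b$ children, and every non-root $i$, with parent $p(i)$, has an invertible block $D_i:=D_{i,p(i)}$ with $\|D_i^{-1}\|\le\bar d$.

The child-to-parent blocks are arbitrary, subject to Assumption 1. We write $|i|$ for the depth of $i$.

## 3. Main Results

All proofs are given in the Appendix.

### 3.1 Lower Bounds on Amenable Graphs

**Theorem 1.** Let $G$ be amenable. Fix any $N$-sample experiment and any $\varepsilon>0$.

(a) Suppose $N<n+m$. Let $0<\varrho\le L$, let $S^\circ\in\mathcal S_{L-\varrho}$, and let $\mathcal V_0$ be a finite set. Then there is a finitely supported $\Theta$, vanishing on $\mathcal V_0$, with $\max_i\|\Theta_i\|=\varrho$, such that $S^\circ+\Theta$ and $S^\circ-\Theta$ have common data at level $\varepsilon$.

(b) Suppose $N<m$. Then two networks in $\mathcal A_L$ have common data at level $\varepsilon$, and no gains compositionally stabilize both.

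Taking $S^\circ=0$ and $\varrho=L$ in (a) shows that every estimator has worst-case error at least $L$. This is the error of the estimate $\hat S=0$, which ignores the data.

**Proposition 1.** For every coupling satisfying Assumption 1, $m$ samples suffice to compositionally stabilize $\mathcal A_L$. If $m=n$, then $n+m$ samples suffice to identify $\mathcal A_L$ to any prescribed uniform accuracy. Both experiments can be chosen with finite energy.

Theorem 1(a) applies within $\mathcal A_L$, with $S_i^\circ=[0\ \ 2I]$ and $\varrho=1$ when $m=n$. Hence both counts in Proposition 1 are optimal on amenable graphs.

### 3.2 One-Sample Experiments on Trees

In the next two theorems, $C,\sigma_0,\tau_0$ are positive constants that depend only on $n,m,L,\bar q,\bar d$. We write $y=y^1$.

**Theorem 2.** Let the coupling be $2$-branching, let $\tau>0$ be arbitrary, and let $0<\sigma\le\min\{\tau,\sigma_0\}$. There is a finite-energy one-sample experiment with period $\tau$ and $x(0)=0$, and there are estimates $\hat B_i$, such that
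$$\sup_i\|\hat B_i-B_i\|\le C(\sigma+\varepsilon/\sigma)\qquad\text{for all }S\in\mathcal S_L. \tag{2}$$
Each $\hat B_i$ is linear in the data of the subsystems within distance $2m+1$ of $i$. In particular, one sample suffices to compositionally stabilize $\mathcal A_L$.

With more branching, the system matrices can be recovered as well.

**Theorem 3.** Let $G$ be a single tree and let the coupling be $(2n+2)$-branching. Let $\mathcal V_0$ be the finite set of vertices of depth less than $(n+1)(2n+3)$. For every $\tau\in(0,\tau_0]$ there is a finite-energy one-sample experiment with period $\tau$ that has the following properties.

(a) There are estimates $\hat S_i$, each affine in the data within distance $C$ of $i$, such that
$$\sup_{i\notin\mathcal V_0}\|\hat S_i-S_i\|\le C(\tau+\varepsilon/\tau)\qquad\text{for all }S\in\mathcal S_L. \tag{3}$$

(b) If $S,\tilde S\in\mathcal S_L$ agree on $\mathcal V_0$, their trajectories satisfy
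$$\sup_i\|S_i-\tilde S_i\|\le\frac C\tau\,|x(\tau)-\tilde x(\tau)|_\omega .$$

Thus, once finitely many subsystems are known, the single snapshot $x(\tau)$ determines all the others, with Lipschitz dependence. Theorem 1(a) also allows finitely many known subsystems, so the two statements are directly comparable.

The order of the branching in Theorem 3 cannot be lowered.

**Proposition 2.** Consider a rooted tree with $D_i=I$ and zero child-to-parent blocks. Suppose that a vertex $p$ has $b\ge1$ children and that $b+N<n$. For every $N$-sample experiment, two networks in $\mathcal S_L$ have identical exact samples, agree outside $p$ and its children, and have $\|A_p-\tilde A_p\|=L$.

For $N=1$, at least $n-1$ children are therefore needed at every vertex to be identified.

**Remark 1.** The forward-difference error is what carries the extra information. Suppose it is regarded as arbitrary bounded noise. Then the data constrain $S_i$ only through $S_iQ_i$, where $Q_i$ is the $(n+m)\times N$ matrix of state and input samples. For $N<n+m$, this leaves $S_i$ undetermined on every graph. The gain is also specific to infinite networks: for a finite one, the proof of Theorem 1 applies with $F$ equal to all vertices, taking $\mathcal V_0=\emptyset$.

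**Remark 2.** Theorems 2 and 3 concern the number of samples, and their constants are not optimized. Their experiments use inputs that vary within the sampling period and profiles that decay geometrically with depth. Theorem 3 also uses a prescribed initial state. We make no claim for zero-order-hold inputs or for uniform noise on trees.

### 3.3 Compositional Controller Design

The estimates of Theorem 3 can be passed to the synthesis of Zaker et al. (2026a). Suppose that the subsystems in $\mathcal V_0$ are known, and choose $\tau$ and $\varepsilon$ so that $\|\hat S_i-S_i\|\le\eta$ for all $i$. In their LMI, put $Q_i=I$, $\tilde{\mathbf X}_i^{\mathrm d}=\hat S_i$, $\Psi_i=\eta I$ and $\gamma_i=1/\eta$. Let $Y_i$ be the stack of their decision variables $\Lambda_i\succ0$ and $K_i$. By a Schur complement, the LMI becomes
$$(\vartheta_i+\kappa_i)\Lambda_i+\hat S_iY_i+Y_i^\top\hat S_i^\top+\eta(I+Y_i^\top Y_i)\preceq0. \tag{4}$$
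By Young's inequality, (4) implies the model-based inequality
$$(\vartheta_i+\kappa_i)\Lambda_i+S_iY_i+Y_i^\top S_i^\top\preceq0 .$$
Conversely, suppose the model-based inequality holds with right-hand side $-\mu I$, where $\mu>0$, and with $\|Y_i\|\le\bar y$ for all $i$. Then the same $Y_i$ satisfy (4) whenever $\eta\le\mu/(1+\bar y)^2$. So one sample recovers every uniformly strict and bounded certificate of their form, with an unchanged gain operator. Full actuation is not needed for this.

Finally, amenability is exactly the obstruction to saving samples. A coupling has *bounded range* on a graph $G_0$ with vertex set $\mathcal V$ if coupled subsystems are at uniformly bounded distance in $G_0$.

**Corollary 1.** Let $G_0$ be a connected infinite graph of bounded degree, and let $m\ge\max\{n,2\}$.

(a) If $G_0$ is amenable, then for every uniformly bounded coupling of bounded range on $G_0$, the least number of samples that suffices to compositionally stabilize $\mathcal A_L$ is $m$.

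(b) Otherwise, for every $d>0$, there is a coupling of bounded range on $G_0$, with all nonzero blocks equal to $dI$, for which one sample suffices.

## 4. Illustrative Examples

The pendulum network of Zaker et al. (2026a) is a line with $n=2$ and $m=1$. By Theorem 1(a), two noisy samples per pendulum do not improve the worst-case error over any ball of unstructured models around the true network. This holds however the open-loop experiment is designed and however the data of different pendulums are combined.

For contrast, take the binary tree with $n=1$, $m=2$ and unit couplings. Denote the children of $p$ by $p0$ and $p1$, and let $\bar y_i=\sigma^{-|i|-1}y_i$. The estimator of Theorem 2 is
$$\hat B_{p0}=\begin{bmatrix}\bar y_{p0}-\bar y_{p1}&\ \bar y_{p01}-\bar y_{p11}\end{bmatrix},\qquad \hat B_{p1}=\begin{bmatrix}\bar y_{p111}-\bar y_{p011}&\ \bar y_{p1011}-\bar y_{p0011}\end{bmatrix}.$$
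Each subsystem reports one number, and two numbers per subsystem are recovered. On a line, the same stabilization task needs two samples by Theorem 1(b).

## Appendix

**Proof of Lemma 1.** We have $x_i^\top B_i\hat B_i^\top x_i\ge|x_i|^2/2$. Hence $V_i=|x_i|^2$ satisfies
$$\dot V_i\le-(g-2L-1)V_i+\bar q\bar d^2\sum_{j\in\mathscr N_i}V_j .$$
Setting the neighbors' states to zero shows that $A_i+B_iK_i$ is Hurwitz. Summing over $i$ gives $\dot V\le-V$ for $V=\sum_iV_i$. ∎

**Proof of Theorem 1.** Let $\lambda$ bound $\omega_i/\omega_j$ over the edges. On $\mathcal S_L$, the operator $A$ has norm at most $\ell=L+\bar q\bar d\lambda$ with respect to $|\cdot|_\omega$. The solution is
$$x(t)=\sum_{k\ge0}A^k\Big(\frac{t^k}{k!}x(0)+B\int_0^t\frac{(t-t')^k}{k!}u(t')\,dt'\Big). \tag{5}$$
For $t\le T=N\tau$, the $k$th term has norm at most
$$\frac{(\ell T)^k}{k!}\Big(|x(0)|_\omega+LT\sup_t|u(t)|_\omega\Big).$$
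Choose $s$ so that these bounds sum to at most $\varepsilon$ over $k>s$.

The $i$th component of the $k$th term depends only on the $S_j$ with $\operatorname{dist}(i,j)\le k$. Thus, if two networks in $\mathcal S_L$ agree outside $F$, their states differ by at most $2\varepsilon\omega_i$ at each $i\notin F^{(s)}$. If their samples also coincide on $F^{(s)}$, then the average of their samples is data at level $\varepsilon$ for both.

Next,
$$|F^{(s)}|\le|F|+(1+\bar q+\dots+\bar q^{s-1})|\partial F|.$$
Removing $\mathcal V_0$ from $F$ enlarges $\partial F$ by at most $|\mathcal V_0|$ vertices. By amenability, we can therefore choose $F$ disjoint from $\mathcal V_0$ with $N|F^{(s)}|<(N+1)|F|$.

(a) Consider the $\Theta$ supported on $F$ with $\max_i\|\Theta_i\|=\varrho$. They form a sphere of a normed space of dimension $n(n+m)|F|$. The samples of $S^\circ+\Theta$ on $F^{(s)}$ depend continuously on $\Theta$. They lie in a space of the smaller dimension $nN|F^{(s)}|$. The Borsuk–Ulam theorem states that a continuous map from such a sphere into a space of smaller dimension takes equal values at some pair $\pm\Theta$. This proves (a).

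(b) Put $A_i=0$ for all $i$. By (5), the samples are affine in $B$. Since $nm|F|>nN|F^{(s)}|$, there is a perturbation $\Theta\ne0$ of $B$, supported on $F$, that leaves the samples on $F^{(s)}$ unchanged for every $B$. Normalize it so that $\max_i\|\Theta_i\|=\|\Theta_o\|=1$ for some vertex $o$.

Take a singular value decomposition $\Theta_o=U\operatorname{diag}(1,s_2,\dots,s_n)W^\top$, with $W\in\mathbb R^{m\times n}$. Define
$$B_o^\circ=U\operatorname{diag}(0,2,\dots,2)W^\top,\qquad B_i^\circ=2[I\ \ 0]\quad(i\ne o).$$
All singular values of $B_i^\pm=B_i^\circ\pm\Theta_i$ lie in $[1,3]$. So both networks belong to $\mathcal A_L$, and they have common data. For every $K_o$,
$$\det(B_o^\pm K_o)=\pm\det(U)\det(W^\top K_o)\prod_{l\ge2}(2\pm s_l).$$
These two determinants have opposite signs or both vanish. A real Hurwitz $n\times n$ matrix has determinant of sign $(-1)^n$, so the two closed loops at $o$ are not both Hurwitz. ∎

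**Proof of Proposition 1.** In the $\kappa$th component of $G$, fix a vertex $o$ and let $\omega_i=2^{-\kappa}(2\bar q)^{-\operatorname{dist}(i,o)}$. Then $\omega\in\ell^2$. Start from rest and let $0<\sigma<\min\{\tau,1\}$. The input is zero except for the pulses
$$u_i(k\tau-\sigma+\sigma t)=\sigma^{2(N-k)}\omega_i\varphi_k(t),\qquad 0\le t\le1,\quad 1\le k\le N.$$
For $k\le m$, take $\varphi_k=e_k$. For $k=m+l$, take $\varphi_k=(6-12t)e_l$, so that $M_0\varphi_k=0$ and $M_1\varphi_k=e_l$.

Earlier pulses contribute $O(\sigma^{2(N-k)+3})$ to $x(k\tau)$ in the norm $|\cdot|_\omega$. By (5), the first $m$ samples, suitably rescaled, equal $B_ie_l+O(\sigma)$. When $m=n$, the next $n$ samples, suitably rescaled, equal
$$A_iB_ie_l+\sum_j\frac{\omega_j}{\omega_i}D_{ij}B_je_l+O(\sigma).$$
The errors are uniform in $i$ and $S$. Choose $\sigma$ small, and then $\varepsilon$ small. Lemma 1 gives the first claim, and $\|B_i^{-1}\|\le1$ gives the second. ∎

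**Rescaling.** The proofs of Theorems 2 and 3 use the following construction. Let $r_i>0$ have uniformly bounded ratios along edges. Let $|a|_r<\infty$, and let $v$ be continuous on $[0,1]$ in the norm $|\cdot|_r$. For $0<\sigma\le\min\{\tau,1\}$, put
$$\omega_i=\sigma^{|i|}r_i,\qquad x_i(\tau-\sigma)=\sigma^{|i|}a_i,\qquad u_i(\tau-\sigma+\sigma t)=\sigma^{|i|}v_i(t).$$
Then $\chi_i(t)=\sigma^{-|i|}x_i(\tau-\sigma+\sigma t)$ satisfies $\chi(0)=a$ and
$$\dot\chi_i=D_i\chi_{p(i)}+\sigma(A_i\chi_i+B_iv_i)+\sigma^2\sum_{j:\,p(j)=i}D_{ij}\chi_j . \tag{6}$$
Here and below, terms containing the parent of a root are omitted. Let $\xi$ be the solution of (6) for $\sigma=0$, so that
$$\xi_i=a_i+D_iJ\xi_{p(i)} .$$

For $S,\tilde S\in\mathcal S_L$, write $\delta_i=S_i-\tilde S_i=[\delta A_i\ \ \delta B_i]$ and $\|\delta\|=\sup_i\|\delta_i\|$. Define $z$ by
$$\dot z_i=D_iz_{p(i)}+\delta A_i\xi_i+\delta B_iv_i,\qquad z(0)=0 .$$

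All operators in (6) are bounded in $|\cdot|_r$, uniformly in $\sigma$ and $S$. Gronwall's inequality gives $|\tilde\chi-\xi|_r\le C\sigma$ and $|\chi-\tilde\chi|_r\le C\sigma\|\delta\|$ on $[0,1]$. Hence $\chi-\tilde\chi$ satisfies the equation of $\sigma z$ up to a forcing term of norm at most $C\sigma^2\|\delta\|$. Therefore
$$\big|\sigma^{-1}(\chi(1)-\tilde\chi(1))-z(1)\big|_r\le C\sigma\|\delta\|. \tag{7}$$

The moments $Z_{i,k}=M_k\dot z_i$ satisfy
$$Z_{i,0}=z_i(1),\qquad Z_{i,k}=D_iZ_{p(i),k+1}+\delta A_iM_k\xi_i+\delta B_iM_kv_i. \tag{8}$$

Call a quantity attached to $i$ *readable* if, for all $\delta$, it equals a known linear function of the vectors $z_j(1)/r_j$. We require the norm of this function, and the distance from $i$ of the vertices $j$ it uses, to be bounded independently of $i$. A bounded number of linear operations with bounded known coefficients, applied to readable quantities at nearby vertices, gives a readable quantity.

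Readability yields estimators. Take $\tilde S=0$, so that $\tilde\chi$ is known and $\delta=S$. In the linear function, replace $z_j(1)$ by $\sigma^{-1}(\sigma^{-|j|}y_j-\tilde\chi_j(1))$. By (7),
$$\text{a readable block of }S_i\text{ is estimated with error at most }C(\sigma+\varepsilon/\sigma). \tag{9}$$

We now specify $v$. Color the vertices by $0$ and $1$ so that every vertex has children of both colors. Fix an integer $k_0\ge0$. For $c\in\{0,1\}$, choose a polynomial $\psi^c:[0,1]\to\mathbb R^m$ with
$$M_{k_0+cm+l-1}\psi^c=e_l\qquad(l=1,\dots,m),$$
and with all other moments of order less than $k_0+2m$ equal to zero. This is possible because the $M_k$ are linearly independent on polynomials. Put $v_i=r_i\psi^c$, where $c$ is the color of $i$.

**Lemma 2.** Let $\mathcal U\subset\mathcal V$ contain the children of each of its vertices. Suppose that $r_i^{-1}\delta A_iM_k\xi_i$ is readable for $i\in\mathcal U$ and $k<k_0+2m$. Then $\delta B_i$ is readable for all $i\in\mathcal U$ that are roots or have their parent in $\mathcal U$.

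*Proof.* For $i\in\mathcal U$ and $k<k_0+2m$, some child $j$ of $i$ has $M_kv_j=0$. By (8),
$$Z_{i,k+1}=D_j^{-1}(Z_{j,k}-\delta A_jM_k\xi_j).$$
By induction on $k$, $Z_{i,k}/r_i$ is readable for all $i\in\mathcal U$ and $k\le k_0+2m$. If $i$ has color $c$ and $k=k_0+cm+l-1$, then (8) gives
$$r_i\,\delta B_ie_l=Z_{i,k}-D_iZ_{p(i),k+1}-\delta A_iM_k\xi_i .$$
This proves the lemma. ∎

**Proof of Theorem 2.** Keep the network at rest until time $\tau-\sigma$, so that $a=0$ and $\xi=0$. Take $k_0=0$, and take $r_i=2^{-\kappa}$ on the $\kappa$th tree. Then $\omega\in\ell^2$ provided $\sigma_0^2\bar q<1$.

By Lemma 2 with $\mathcal U=\mathcal V$, every $\delta B_i$ is readable. The formula in its proof uses only vertices within distance $2m+1$ of $i$. Since $\tilde\chi=0$, (9) gives linear estimates satisfying (2). For small $\sigma$ and $\varepsilon=\sigma^2$, Lemma 1 applies. ∎

**Proof of Theorem 3.** Let $b=2n+2$, $\sigma=\tau$ and $k_0=b+1$. Then the last term in (8) vanishes for $k\le b$. We design the initial state so that some subsystems are insensitive to their own parameters at one order $k$, while the rest of the network stays well excited.

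*Step 1: the initial state.* Label each vertex as a *hub* or as a *relay* of some type $k\in\{0,\dots,b-1\}$, by the following rules.

- The root is a hub.
- Each hub has $b$ relay children, called *heads*, one of each type.
- Each relay of type $k\ge1$ has one relay child, of type $k-1$.
- All other vertices are hubs.

Every relay has at least $b-1\ge n$ hub children. Consecutive hubs on a downward path are at distance at most $b+1$.

Let $\nu(i)$ be the number of hubs on the path from the root to $i$, including $i$. Then $|i|<\nu(i)(b+1)$, so $\nu(i)\ge n+2$ outside $\mathcal V_0$. Put $r_i=R^{\nu(i)}$, where $R$ is fixed in Step 2. For an ancestor $j$ of $i$, let $\Pi_{i,j}$ be the product of the parent-to-child blocks along the path from $j$ to $i$, and let $\Pi_{i,i}=I$.

Define $a$ from the root downward. At the root, $a_i$ is $R$ times a unit vector. Let $p$ be a vertex whose value has been defined.

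- *Hub children.* Let $\mathcal H_p$ be the span of the vectors $\Pi_{p,h}a_h$, where $h$ runs over the last $\min\{n-1,\nu(p)\}$ hubs on the path to $p$. Choose a unit vector orthogonal to $\mathcal H_p$, and an orthonormal basis whose members all have inner product $n^{-1/2}$ with it. Give each hub child $h$ a member $\theta_h$ of this basis, using all $n$ members if $p$ is a relay. Put $a_h=r_hD_h\theta_h$.
- *Heads.* For a head $j$ of type $k$, put $a_j=-(k+1)!\,D_jM_{k+1}\xi_p$.
- *Other relays.* Put $a_j=0$.

Since $M_k\xi_j=a_j/(k+1)!+D_jM_{k+1}\xi_{p(j)}$, induction along each chain of relays gives
$$M_k\xi_j=0\qquad\text{for every relay }j\text{ of type }k. \tag{10}$$

Let $\mu_i=\sup_{[0,1]}|\xi_i|$ and $\Gamma=(2\bar d)^{b+1}$. At a relay, $\mu_j\le2\bar d\mu_{p(j)}$. At a non-root hub, $\mu_h\le\bar dr_h+\bar d\mu_{p(h)}$. For $R\ge\Gamma$, induction gives $\mu_h\le2\bar dr_h$ at every hub, and
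$$\mu_i\le\Gamma r_i\qquad\text{for all }i. \tag{11}$$
In particular $|a|_r\le\Gamma$. Also, $\omega_i\le R(\tau R)^{|i|}$, so $\omega\in\ell^2$ once $\tau_0^2R^2\bar q<1$.

*Step 2: uniform excitation.* We claim that $R$ can be fixed so that, whenever $\nu(i)\ge n$,
$$|\alpha|+r_i\|E\|\le C\max_{0\le k\le2n}\big|M_k(\alpha+EJ\xi_i)\big|\qquad\text{for all }\alpha\in\mathbb R^n,\ E\in\mathbb R^{n\times n}. \tag{12}$$
Below, $c_0$ denotes positive constants that do not depend on $i$ or $R$.

Let $h_1,\dots,h_n$ be the last $n$ hubs on the path to $i$, with $h_1$ the closest to $i$. Then $r_{h_l}=r_iR^{1-l}$. Put $f_l=r_{h_l}^{-1}\Pi_{i,h_l}a_{h_l}$. The rules of Step 1 make $\xi_i$ linear in the hub values, so
$$\xi_i(t)=\sum_{l=1}^nr_{h_l}\pi_l(t)f_l+\rho_i(t).$$
The scalar polynomial $\pi_l$ is obtained from the constant $1$ by applying one operator at each vertex after $h_l$ on the path. This operator is $f\mapsto Jf-(k+1)!M_{k+1}f$ at a head of type $k$, and $J$ elsewhere.

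The remainder $\rho_i$ is zero if $h_n$ is the root. Otherwise, it arises from $\xi_{p(h_n)}$ in at most $n(b+1)$ steps, each of norm at most $2\bar d$. By (11),
$$\sup_{[0,1]}|\rho_i|\le\Gamma^{n+1}r_iR^{-n}.$$

The degree of $\pi_l$ is $\operatorname{dist}(i,h_l)$. Hence $1,J\pi_1,\dots,J\pi_n$ have distinct degrees and are linearly independent. The only monomials in the $\pi_l$ are $t^{\operatorname{dist}(i,j)}$, where $j$ is one of the $n$ hubs or one of the at most $n$ heads that follow them on the path.

A nonzero combination of $1,J\pi_1,\dots,J\pi_n$ therefore has at most $2n+1$ monomials. By Descartes' rule of signs, it has at most $2n$ positive zeros. On the other hand, a nonzero polynomial annihilated by $M_0,\dots,M_{2n}$ is orthogonal on $[0,1]$ to all polynomials of degree at most $2n$. It must then change sign at least $2n+1$ times in $(0,1)$.

So the matrix of the moments $M_0,\dots,M_{2n}$ of $1,J\pi_1,\dots,J\pi_n$ has full column rank. This matrix depends only on the labels along a path of bounded length, so only finitely many such matrices occur. Consequently,
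$$\max_{k\le2n}\big|M_k(\alpha+EJ\xi_i)\big|\ge c_0\Big(|\alpha|+r_iR^{1-n}\sum_l|Ef_l|\Big)-\Gamma^{n+1}r_iR^{-n}\|E\| .$$

For non-root $h_l$, we have $f_l=\Pi_{i,p(h_l)}\theta_{h_l}$, and $\theta_{h_l}$ is at distance at least $n^{-1/2}$ from $\mathcal H_{p(h_l)}$. The transports involved have bounded length, so they and their inverses are uniformly bounded. Thus the $f_l$ are uniformly bounded, $|f_n|\ge c_0$, and each $f_l$ is at distance at least $c_0$ from $\operatorname{span}\{f_{l+1},\dots,f_n\}$. This gives $\sum_l|Ef_l|\ge c_0\|E\|$. Fixing $R\ge\Gamma$ large enough proves (12).

By (12), whenever the moments $r_i^{-1}M_k(\alpha+EJ\xi_i)$, $k\le2n$, are readable, so are $\alpha/r_i$ and $E$.

*Step 3: recovering the moments.* Call $i$ *resolved* if $Z_{i,k}/r_i$ is readable for all $k\le b$.

Let $h$ be a hub and let $k\le b-1$. Follow the relays from its head of type $k$ down to the relay $j$ of type $0$. By (8) and (10),
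$$z_j(1)=\Pi_{j,h}Z_{h,k+1}.$$
Hence all hubs are resolved.

Now let $j$ be a relay with $\nu(j)\ge n$ whose parent $p$ is resolved, and let $h$ be a hub child of $j$. Apply (8) twice and use $\xi_h=a_h+D_hJ\xi_j$. For $k\le2n=b-2$, this gives
$$Z_{h,k}-D_hD_jZ_{p,k+2}=M_k(\alpha_h+E_hJ\xi_j),$$
where
$$\alpha_h=\delta A_ha_h,\qquad E_h=D_h\delta A_j+\delta A_hD_h .$$
By (12), $\alpha_h/r_j$ and $E_h$ are readable. Since $a_h=r_hD_h\theta_h$,
$$\delta A_j\theta_h=D_h^{-1}(E_h\theta_h-\alpha_h/r_h).$$
The $\theta_h$ run through an orthonormal basis, so $\delta A_j$ is readable. Then $\delta A_h=(E_h-D_h\delta A_j)D_h^{-1}$ is readable too. Finally,
$$Z_{j,k+1}=D_h^{-1}(Z_{h,k}-\delta A_hM_k\xi_h),\qquad k\le b-1,$$
shows that $j$ is resolved.

A chain of relays has at most $b$ members, and $\nu$ is constant along it. Therefore every vertex with $\nu\ge n$ is resolved, with uniform constants.

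*Step 4: recovering the parameters.* If $\nu(i)\ge n+1$, then $i$ and $p=p(i)$ are resolved. For $k\le2n$,
$$Z_{i,k}-D_iZ_{p,k+1}=M_k(\delta A_ia_i+\delta A_iD_iJ\xi_p).$$
By (12) at $p$, $\delta A_i$ is readable. Lemma 2 with $\mathcal U=\{i:\nu(i)\ge n+1\}$ then shows that $\delta B_i$ is readable whenever $\nu(i)\ge n+2$. So $\delta_i$ is readable for all $i\notin\mathcal V_0$, and (9) proves (a).

If $\delta$ vanishes on $\mathcal V_0$, readability and (7) give
$$\|\delta\|\le C|z(1)|_r\le\frac C\tau|x(\tau)-\tilde x(\tau)|_\omega+C\tau\|\delta\| .$$
Decreasing $\tau_0$ so that $C\tau_0\le1/2$ proves (b). ∎

**Proof of Proposition 2.** Let $\tilde S=0$, with trajectory $\tilde x$. Since $b+N<n$, there is a unit vector $\eta$ orthogonal to $x_j(0)$ for every child $j$ of $p$, and to $J\tilde x_p(k\tau)$ for $k=1,\dots,N$. Choose a unit vector $\zeta\perp\eta$ and let $E=L\zeta\eta^\top$, so that $E^2=0$.

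Define $S$ by $A_p=E$ and $A_j=-E$ for the children $j$ of $p$, with all other blocks zero. Its trajectory is
$$x_p=\tilde x_p+EJ\tilde x_p,\qquad x_i=\tilde x_i\quad(i\ne p).$$
Indeed, the equation at $p$ holds because $Ex_p=E\tilde x_p$. At a child $j$,
$$-E\tilde x_j+x_p=-E\big(x_j(0)+J\tilde x_p\big)+\tilde x_p+EJ\tilde x_p=\tilde x_p=\dot{\tilde x}_j .$$
No other equation is affected. By the choice of $\eta$, $x(k\tau)=\tilde x(k\tau)$ for $k=1,\dots,N$. ∎

**Proof of Corollary 1.** (a) The graph $G$ of a coupling of bounded range has bounded degree. The boundary of $F$ in $G$ lies within a bounded $G_0$-distance of the boundary of $F$ in $G_0$, so $G$ is amenable. Theorem 1(b) and Proposition 1 now give the claim.

(b) We use the standard doubling argument (Ceccherini-Silberstein et al., 1999a). Since $G_0$ is connected, infinite and not amenable, there is $\beta>0$ with $|\partial F|\ge\beta|F|$ for all finite $F$. Hence, for some $s$, $|F^{(s)}|\ge3|F|$ for all finite $F$.

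The marriage theorem of Hall (1948) states that a family of finite sets has distinct representatives if every $k$ of the sets have at least $k$ elements in their union. Apply it to three copies of each ball of radius $s$. This gives every vertex three children within distance $s$, in such a way that no vertex has two parents.

In a component of the parent relation, any two ancestral lines merge. They end at a root, enter a unique cycle (possibly a loop), or are infinite. In the second case, delete one edge of the cycle. In the third case, delete all edges of one ancestral line. Each vertex loses at most one child, and every ancestral line becomes finite.

The result is a spanning union of rooted trees in which every vertex has two or three children. Put the block $dI$ on its edges, and apply Theorem 2 with $\bar d=\max\{d,1/d\}$. ∎
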